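\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\uL}{\underline{L}}
\newcommand{\oL}{\overline{L}}
\newcommand{\up}{\underline{p}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_r}

\begin{document}

\begin{center}
{\Large\textbf{An Unbiased Particle Filter with Time-Uniform Variance\\ and Cost for Degenerate Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns unbiased filtering of a multi-dimensional diffusion seen through noisy data at integer times. Jasra, Maama and Ombao gave an unbiased estimator for smooth, uniformly elliptic models. Its variance is finite at each fixed time and its expected cost is infinite. We construct a recursive unbiased estimator with expected cost $\mathcal O(N)$ per observation and variance $\mathcal O(N^{-1-\kappa})$, where $\kappa>0$ depends only on the dimension. Neither ellipticity nor differentiability is needed. For dissipative Lipschitz models with likelihoods bounded above and below, the variance bound is uniform in time whenever the filter forgets its starting point exponentially fast in a Wasserstein sense. At a fixed time we determine, in dimension three or more, exactly which moduli of continuity of the coefficients permit unbiased filtering with finite variance and finite expected cost.
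\end{abstract}

\section{Introduction}

Consider the diffusion process
\begin{equation}\label{sde}
dX_t=\alpha(X_t)dt+\beta(X_t)dW_t,\qquad X_0=x_0\in\R^d,
\end{equation}
driven by a Brownian motion in $\R^d$. Noisy observations arrive at times $1,2,\dots$. We want to estimate expectations under the filter without bias, updating the estimate as each observation arrives.

We measure regularity by a \emph{modulus}: a non-increasing function $\lambda:(0,1]\to[1,\infty)$ for which $\delta\lambda(\delta)$ is non-decreasing. The class $\mathcal C(\lambda)$ consists of the pairs $(\alpha,\beta)$ such that
\begin{equation}\label{mod}
|\alpha(x)-\alpha(y)|\le\delta\lambda(\delta),\qquad |\beta(x)-\beta(y)|^2\le\delta^2\lambda(\delta)\qquad\text{whenever }|x-y|\le\delta\le1 .
\end{equation}
A constant $\lambda$ gives Lipschitz coefficients. The matrix $\beta(x)$ may have any rank.

Existing unbiased filters rest on exact simulation or on randomization. Filters of the first kind \cite{fearn} originally required special coefficients, and the general sampler of \cite{bz} has infinite expected cost. Blanchet, Jin and Liu \cite{bjl} recently achieved finite expected cost for uniformly elliptic equations with bounded coefficients and bounded continuous derivatives. With bounded likelihoods, rejection sampling then gives exact draws from the filter at a fixed time. Their sampler depends on ellipticity.

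Filters of the second kind apply the randomization of \cite{mcl,rhee} to multilevel Monte Carlo \cite{giles,hein} and multilevel particle filters \cite{mlpf,anti}. This was done by Jasra, Law and Yu \cite{ubpf} and then by Jasra, Maama and Ombao \cite{jmo}, whose main theorem is our starting point. That theorem assumes uniform ellipticity and a likelihood bounded away from zero. It also assumes that the coefficients, the likelihood and the test function are bounded with two bounded derivatives. It gives an unbiased estimator with finite variance at each fixed time, at infinite expected cost. Under a conjecture, a mean square error (MSE) of $\epsilon^2$ costs $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ with high probability.

Among related results, \cite{chada} estimates the unnormalized filter without bias. In \cite{dg}, a biased particle filter built on the Euler scheme reaches error $\epsilon$ at a cost of order $\epsilon^{-3}$ per observation, up to logarithms. Rates faster than Monte Carlo are obtained in \cite{sqmc} for transitions that can be simulated directly.

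Our contributions are the following.
\begin{enumerate}
\item We construct a recursive unbiased filter with finite variance and finite expected cost. It reaches MSE $\epsilon^2$ at expected cost $\mathcal O(\epsilon^{-2/(1+\kappa)})$ per observation, with $\kappa>0$.
\item We prove that, for dissipative Lipschitz models whose filter forgets its starting point, these bounds are uniform in time. No transition density or minorization condition is required.
\item We prove that $\lambda(\delta)=o(\log(1/\delta))$ suffices at each fixed time. For $d\ge3$ and any modulus violating this condition, no method is unbiased with finite variance and finite expected cost throughout $\mathcal C(\lambda)$.
\end{enumerate}
One algorithm, which uses no model constants, achieves all of the positive results.

Section \ref{s2} introduces the model and a discretization. Section \ref{s3} recalls the existing methods and the ideas that we borrow. Section \ref{s4} contains the algorithm and the theorems, and Section \ref{s5} gives examples. The assumptions and the technical proofs are collected in the appendix.

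\section{Model and Discretization}\label{s2}

\subsection{State-Space Model}

Let $P$ be the transition kernel of \eqref{sde} over one unit of time. The data are fixed, and $g_k(x)\ge0$ is the likelihood of the $k$th observation. For $0\le j\le k$ put
\[
Q_{j,k}\psi(x)=\E\Big[\psi(X_k)\prod_{i=j+1}^kg_i(X_i)\,\Big|\,X_j=x\Big],\qquad
h_{j,k}=Q_{j,k}1,\qquad \pi^x_{j,k}(\psi)=\frac{Q_{j,k}\psi(x)}{h_{j,k}(x)} .
\]
The filter is $\pi_k=\pi_{0,k}^{x_0}$. For a function on a Euclidean space let
\[
\|\psi\|_{(q)}=|\psi(0)|+\sup_{x\ne y}\frac{|\psi(x)-\psi(y)|}{|x-y|(1+|x|+|y|)^q},\qquad \|\psi\|_{BL}=\|\psi\|_\infty+\Lip(\psi).
\]
We write $\psi\in\Lip_*$ if $\|\psi\|_{(q)}<\infty$ for some $q\ge0$.

We charge unit cost for an elementary real operation, a memory access and a uniform draw. The same charge applies to an evaluation of $\alpha$, $\beta$, $g_k$, the test function, the normal distribution function $\Phi$ or its inverse.

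\subsection{Time Discretization}

For a level $l\in\mathbb N_0$ define
\[
\Delta_l=2^{-l},\quad M_l=2^{\lfloor l/10\rfloor},\quad m_l=\lceil M_l^{2/(2d+3)}\rceil,\quad
\eps_l^2=\Delta_l/M_l,\quad c_l=\eps_l^{-2}M_l^{-1/(2d+3)} .
\]
Then $2c_l\le c_{l+1}\le4c_l$. The subscript is dropped when $l$ is fixed.

Put $f_x(u)=\beta(x+\beta(x)u)$. The main error of an Euler step from $x$ is $\int_0^\Delta(f_x(W_s)-f_x(0))dW_s$. We replace it by $\Gamma f_x$, where $\Gamma$ is a \emph{rule}: a random linear map from matrix-valued functions to $\R^d$, drawn jointly with the increment $w\sim\mathcal N_d(0,\Delta I_d)$.

Let $J\in\{M,2M,4M\}$. For a Brownian bridge $W$ from $0$ to $w$ on $[0,\Delta]$ set
\[
I_Jf=\sum_{i=0}^{J-1}\big(f(W_{i\Delta/J})-f(0)\big)\big(W_{(i+1)\Delta/J}-W_{i\Delta/J}\big).
\]
Split $(0,1)^{d+1}$ into $m^{d+1}$ equal cubes and draw an independent uniform point $(u,v)\in(0,1)\times(0,1)^d$ in each. Let $z=\Phi^{-1}(v)$, coordinatewise, and $\theta=\lfloor J(1-u^2)\rfloor/J$. Define $S_Jf$ as the average over the cubes of
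\begin{equation}\label{strat}
2u\Big(f\big(\theta w+\sqrt{\Delta\theta(1-\theta)}\,z\big)-f(0)\Big)\Big(w-\sqrt{\Delta\theta/(1-\theta)}\,z\Big).
\end{equation}
Let $\zeta$ be an independent Bernoulli variable of mean $1/M$, and let primes denote copies that are independent given $w$. Set
\[
\Lambda_J=S_J+\zeta\sqrt{M/2}\,(I_J'-I_J''),\qquad T_J=(S_J'-S_J'')/\sqrt2 .
\]
The first term of $\Lambda_J$ estimates the conditional mean of $I_J$. The second supplies its conditional covariance and is computed only when $\zeta=1$.

Let $V=\sqrt{U\Delta}\,Z$, with $U$ uniform on $(0,1)$ and $Z$ standard normal, independent of all else. For a rule $\Gamma$ write
\[
D^\Gamma(x)=\Delta\,\alpha(x+\beta(x)V)+\beta(x)w+\Gamma f_x .
\]
The level $l$ scheme $X^l$ iterates $x\mapsto x+D^{\Lambda_M}(x)$ with independent draws. Its expected cost per unit time is $\mathcal O(m^{d+1}/\Delta)=\mathcal O(c_l)$.

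\section{Review of Existing Methods}\label{s3}

Suppose that the $p$th difference in a convergent sequence of approximations can be estimated with second moment $v_p$ at cost $C_p$. The randomization of \cite{mcl,rhee} gives finite variance and finite expected cost when $\sum_p\sqrt{v_pC_p}<\infty$. In \cite{ubpf,jmo} it is applied both to the level and to the number of particles. For neither index do the available bounds make this sum finite. The constants in \cite{ubpf} also grow exponentially with time. The antithetic scheme of \cite{gs}, used in \cite{anti,jmo}, requires derivatives of the coefficients.

Several of our ingredients are known. Replacing iterated integrals by variables with matching moments, and appealing to a central limit effect over many steps, is an idea of Davie \cite{davie}; see also \cite{fl}. We implement it through Lindeberg's replacement argument. Stratified quadrature goes back to \cite{haber}, and a randomized drift evaluation appears in \cite{kw}. Finite Markov chain approximations \cite{kush} and their use as control variates are classical. So is the use of forgetting to reduce a filtering error to a finite window \cite{dmg}.

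\section{Unbiased Particle Filter}\label{s4}

\subsection{Overarching Approach}

Set
\[
\kappa=\frac1{600\,d\,(2d+3)} .
\]
We will build biased recursive estimators $\widehat\pi_k^p(\varphi)$, $p\in\mathbb N$, with cost $\mathcal O(2^p)$ per observation and MSE $\mathcal O(2^{-(1+\kappa)p})$. Since this rate is faster than Monte Carlo, one randomization over $p$ removes all bias, without any coupling between different $p$.

The main difficulty is uniformity in time. Our particles have signed weights, and each resampling can multiply their total absolute weight by a power of $p$. Between resamplings, coupled paths can separate exponentially fast. We therefore resample every $\tau\approx p^{2/3}$ observations and start a new particle system every $\tau^2$ observations. The two losses are then $p^{\mathcal O(\tau)}$ and $e^{\mathcal O(\tau)}$. Both are $2^{o(p)}$, so the gain over the Monte Carlo rate absorbs them. Since $\tau^2/p\to\infty$, forgetting makes the error from restarting negligible.

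A path $Z$ started at observation time $j$ has position $Z(t)$ after elapsed time $t$. At time $k=j+t$ it defines the weighted atom
\[
\mathsf a_k(Z)=\Big(\prod_{i=1}^tg_{j+i}(Z(i))\Big)\delta_{Z(t)} .
\]

\subsection{Differences Between Levels}\label{s42}

Fix $l$ and put $J=2M_{l+1}$. On a step of length $\Delta=\Delta_l$, let $(w_a,V_a,\Lambda^{(a)},T^{(a)})$, $a=1,2$, be independent copies of the level $l+1$ variables $(w,V,\Lambda_{M_{l+1}},T_{M_{l+1}})$. Set $w=w_1+w_2$. Given $w$, draw the level $l$ variables $V,\Lambda_M,\Lambda_J,T_J$ independently of those of level $l+1$. The rules $\Lambda_M$ and $\Lambda_J$ share $\zeta$ and the two bridges. Define
\begin{align*}
\Lambda^+f&=(f(w_1)-f(0))w_2+\Lambda^{(1)}f+\Lambda^{(2)}f(w_1+\cdot)+T_Jf,\\
\Lambda^-f&=\Lambda_Jf+T^{(1)}f+T^{(2)}f(w_1+\cdot).
\end{align*}
The rule $\Lambda^+$ imitates two fine steps and $\Lambda^-$ imitates one coarse step. The $T$ terms make their first two moments given $w$ exactly equal.

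Divide the steps into consecutive \emph{groups} of $K=1/(M\Delta)$ steps, so that integer times are ends of groups. A \emph{buffered path} with rules $(\Gamma_i)$ starts from $(Y_0,R_0)=(x,0)$ and moves by
\[
Y_{i+1}=Y_i+D^0(Y_i),\qquad R_{i+1}=R_i+\Gamma_if_{Y_i}+\eps\sqrt\Delta\,G_i ,
\]
where the $G_i$ are independent standard normal vectors. At the end of each group, $(Y,R)$ is replaced by $(Y+R,0)$. The Gaussian noise added over one group has standard deviation $\sigma=\sqrt\Delta/M$. Algorithm \ref{a1} uses this noise to estimate the effect of exchanging $\Lambda^-$ for $\Lambda^+$ at one random step.

\begin{algorithm}[ht]
\begin{enumerate}
\item Input: a level $l$, a time $j$, a starting point $x$ and a horizon $\tau\in\mathbb N$.
\item Draw $\iota$ uniformly from $\{0,\dots,\tau/\Delta-1\}$ and $b$ with density $3(1-b)^2$ on $(0,1)$.
\item Run seven paths from $x$, using the same random variables on each step:
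\begin{itemize}
\item the schemes $X^{l+1}$ and $X^l$;
\item buffered paths $Y^+$ and $Y^-$, which always use $\Lambda^+$ and $\Lambda^-$ respectively;
\item buffered paths $\check Y^+,\check Y^-,\check Y^0$, which use $\Lambda^+$ before step $\iota$ and $\Lambda^-$ after it. At step $\iota$ they use $b\Lambda^+$, $b\Lambda^-$ and $0$. The path $\check Y^0$ omits the $G_i$ of the group containing $\iota$.
\end{itemize}
\item Let $G=K^{-1/2}\sum G_i$, summed over that group. Let $\xi^\pm=\Lambda^\pm f_{\check Y^0_\iota}$, with the rules of step $\iota$. Set
\[
\omega^\pm=\frac{\tau}{6\Delta\sigma^3}\big(\langle G,\xi^\pm\rangle^3-3|\xi^\pm|^2\langle G,\xi^\pm\rangle\big).
\]
Until that group is complete, take $\omega^\pm=0$.
\item At each time $k\in\{j+1,\dots,j+\tau\}$ output
\[
\Xi_{l+1,k}=\mathsf a_k(X^{l+1})-\mathsf a_k(Y^+)+\mathsf a_k(Y^-)-\mathsf a_k(X^l)+\sum_\pm\pm\,\omega^\pm\big(\mathsf a_k(\check Y^\pm)-\mathsf a_k(\check Y^0)\big).
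\]
\end{enumerate}
\caption{Difference between levels $l+1$ and $l$.}\label{a1}
\end{algorithm}

\subsection{Additional Estimators}\label{s43}

At the lowest level $l=\uL$ we use a finite Markov chain as a control variate. Let $\lfloor\cdot\rceil$ round each coordinate to the nearest point of $\Delta^3\mathbb Z\cap[-\Delta^{-1},\Delta^{-1}]$. Generate each bridge as
\[
W_{\theta\Delta}=\theta w+\sqrt\Delta(1-\theta)B_{\theta/(1-\theta)}\quad(\theta<1),\qquad W_\Delta=w,
\]
from the $M-1$ independent increments of a Brownian motion $B$.

Define $\widetilde D(x)$ by the formula for $D^{\Lambda_M}(x)$ with two changes. First, apply $\lfloor\cdot\rceil$ to $w$, $\sqrt U$, $Z$, the increments of $B$, and $u$ and $z$ in \eqref{strat}, leaving $\theta$ and $\zeta$ unchanged. Second, round each summand, including its prefactor, to $\Delta^3\mathbb Z^d$. Let
\[
\widetilde X_0=\lfloor x\rceil,\qquad \widetilde X_{i+1}=\lfloor\widetilde X_i+\widetilde D(\widetilde X_i)\rceil .
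\]
The kernel $\widetilde Q_{j,k}(x,\cdot)=\E[\mathsf a_k(\widetilde X)]$ can be computed exactly (Lemma \ref{lattice}). Running $\widetilde X$ and $X^{\uL}$ with the same random variables, we set
\[
\Xi_{\uL,k}=\mathsf a_k(X^{\uL})-\mathsf a_k(\widetilde X).
\]

\subsection{A Time-Uniform Unbiased Particle Filter}

For $p\in\mathbb N$ put
\[
\tau=\lceil p^{2/3}\rceil,\qquad \uL=\Big\lfloor\frac p{30d}\Big\rfloor,\qquad \oL=\max\{l:c_l\le2^{(1-\kappa)p}\},\qquad N_l=\Big\lceil\frac{2^p}{p\,c_l}\Big\rceil ,
\]
and let $\chi(x)=\min\{1,(p+1-|x|)_+\}$. For a finite sum $\mu$ of signed atoms, $|\mu|$ is the sum of the absolute weights. Algorithm \ref{a2} moves such a sum through an \emph{epoch} of $\tau$ observations, and Algorithm \ref{a3} is the biased filter.

\begin{algorithm}[ht]
\begin{enumerate}
\item Input: a time $j$ and a finite sum $\mu$ of signed atoms. If $|\mu|=0$, output zero.
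\item Resampling: for $\uL\le l\le\oL$ and $i\le N_l$, independently draw an atom $x^{l,i}$ with probability proportional to its absolute weight. Let $\varsigma^{l,i}$ be its sign.
\item Sampling: from each $x^{l,i}$ run an independent copy $\Xi^i_{l,\cdot}$ of $\Xi_{l,\cdot}$. At each time $k\in\{j+1,\dots,j+\tau\}$ output
\[
\widehat\mu_k=\mu\widetilde Q_{j,k}+\sum_{l=\uL}^{\oL}\frac{|\mu|}{N_l}\sum_{i=1}^{N_l}\varsigma^{l,i}\,\Xi^i_{l,k}.
\]
\end{enumerate}
\caption{One epoch, for $p$ given.}\label{a2}
\end{algorithm}

\begin{algorithm}[ht]
\begin{enumerate}
\item At each of the times $0,\tau^2,2\tau^2,\dots$ start a run from $\delta_{x_0}$. A run lasts $2\tau$ epochs. The last output of an epoch, multiplied by $\chi$, is the input of the next.
\item At time $k$ let $\widehat\mu_k$ be the output of the run started at $\tau^2\max\{0,\lceil k/\tau^2\rceil-2\}$.
\item Return $\widehat\pi^p_k(\varphi)$, the projection of $\widehat\mu_k(\varphi)/\widehat\mu_k(1)$ onto $[-p,p]$. Return $0$ if $\widehat\mu_k(1)\le0$.
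\end{enumerate}
\caption{Particle filter, for $p$ given.}\label{a3}
\end{algorithm}

Finally, fix $\up\in\mathbb N$ and put $N=2^{\up}$. At time $0$ draw $\mathsf p$ from the mass function $\mathbb P_P(p)\propto2^{-(1+\kappa/2)p}$, $p\ge\up$. Run three independent filters with indices $\up$, $\mathsf p$ and $\mathsf p+1$. At each time $k$ return
\begin{equation}\label{est}
\widehat{\pi_k(\varphi)}=\widehat\pi_k^{\up}(\varphi)+\frac{\widehat\pi_k^{\mathsf p+1}(\varphi)-\widehat\pi_k^{\mathsf p}(\varphi)}{\mathbb P_P(\mathsf p)} .
\end{equation}

\subsection{Mathematical Results}

The assumptions are stated in Appendix \ref{notation}. In brief, (A1) is \eqref{mod} with $\lambda(\delta)=o(\log(1/\delta))$, and (A2) asks that $g_k\in\Lip_*$. Both follow from the assumptions of \cite{jmo}. Assumption (A3) is the stability condition.

\begin{theorem}\label{main}
Assume (A1-2).
\begin{enumerate}
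\item The expected cost of each time update of \eqref{est} is at most $C'N$, with $C'$ independent of $N$, the time and the data.
\item For any $(k,\varphi)\in\mathbb N\times\Lip_*$ there exists a $C<\infty$ such that, for all $N=2^{\up}$,
\[
\E\big[\widehat{\pi_k(\varphi)}\big]=\pi_k(\varphi),\qquad \mathrm{Var}\big[\widehat{\pi_k(\varphi)}\big]\le CN^{-1-\kappa}.
\]
\item If (A3) holds and $\varphi$ is bounded and Lipschitz, then $C$ can be chosen independently of $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{filter}, the filter of index $p$ has expected cost $\mathcal O(2^p)$ per update and MSE at most $C2^{-(1+\kappa)p}$. In case 3 this $C$ is independent of $k$. The cost bound follows from $\sum_p2^p\mathbb P_P(p)=\mathcal O(N)$. The mean of \eqref{est} is an absolutely convergent telescoping series with sum $\pi_k(\varphi)$. Its variance is at most
\[
C2^{-(1+\kappa)\up}+C\sum_{p\ge\up}2^{-(1+\kappa)p}\,2^{(1+\kappa/2)(p-\up)}\le CN^{-1-\kappa}.\qedhere
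\]
\end{proof}

The next result shows that (A1) is the exact threshold among the classes $\mathcal C(\lambda)$. Here a \emph{method} is any randomized algorithm which evaluates $(\alpha,\beta)$ at finitely many adaptively chosen points and returns a number. Only these evaluations are charged.

\begin{theorem}\label{sharp}
Let $d\ge3$ and let $\lambda$ be a modulus with $\limsup_{\delta\to0}\lambda(\delta)/\log(1/\delta)>0$. Take $x_0=0$, constant likelihoods and $\varphi(x)=\min\{|x_3|,1\}$. There exist a time $k$ and a family of uniquely solvable equations in $\mathcal C(\lambda)$ such that no method estimates $\pi_k(\varphi)$ without bias, with finite variance and with finite expected cost, for every member of the family.
\end{theorem}

Taking $N$ of order $\epsilon^{-2/(1+\kappa)}$ in Theorem \ref{main} gives MSE $\epsilon^2$. The expected cost is then of smaller order than the high-probability cost conjectured in \cite{jmo}. Our estimator differs from theirs, and we make no claim about their conjecture.

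The exponent $\kappa$ is very small, and the constants are large and depend on $d$. These are complexity results: we have run no numerical experiments and do not claim a gain at practical values of $\epsilon$.

\section{Examples}\label{s5}

\subsection{Models at a Fixed Time}

The three test models of \cite{jmo} are geometric Brownian motion, the Clark--Cameron equation, and a model with diffusion coefficient proportional to $(1+x_1^2)^{-1/2}$. None is uniformly elliptic, so the theorem of \cite{jmo} covers none of them. All three have Lipschitz coefficients. Their likelihoods are Gaussian in $\log x$ (extended by zero to $x\le0$), Gaussian and Laplace, and each is Lipschitz. Parts 1 and 2 of Theorem \ref{main} therefore apply to all three.

\subsection{Models with Time-Uniform Bounds}

\begin{prop}\label{examples}
Assume (i) and (ii) of (A3). Then (iii) holds in each of the following cases.
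\begin{enumerate}
\item[(a)] $P$ has a density which, for each ball $B$, is bounded on $\R^d\times B$ and bounded away from zero on $B\times B$. Also, for each $r$ there are $C,q$ with
\[
\int(1+|z|^r)|P(x,z)-P(y,z)|\,dz\le C|x-y|(1+|x|+|y|)^q .
\]
\item[(b)] For some $c>0$, $\;2\langle x-y,\alpha(x)-\alpha(y)\rangle+|\beta(x)-\beta(y)|^2\le-2c|x-y|^2$. Also, $\sup_k\Lip(\log g_k)$ is below a positive threshold depending on $c$ and $\|\beta\|_\infty$.
\end{enumerate}
\end{prop}

Case (a) has no smallness condition on the observations and is close to the stability results of \cite{whit}. Its hypotheses follow from Gaussian density and gradient bounds; see \cite{cmpz} for bounds of this type for kinetic equations with non-smooth coefficients. In case (b), $\beta$ may have any rank and $P$ need not have a density.

\appendix
\section{Proofs}

\subsection{Some Notations}\label{notation}

The Euclidean and Frobenius norms are written $|\cdot|$, and $\|\cdot\|_r$ is the $L^r$ norm, $r\ge2$. We use the following assumptions.
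\begin{itemize}
\item[(\textbf{A1})] $(\alpha,\beta)\in\mathcal C(\lambda)$, where $\lambda(\delta)=o(\log(1/\delta))$ as $\delta\to0$.
\item[(\textbf{A2})] For each $k$, $g_k\in\Lip_*$ and $h_{0,k}(x_0)>0$.
\item[(\textbf{A3})] There are $c,C>0$, $q\ge0$ and $\rho\in(0,1)$ such that:
\begin{itemize}
\item[(i)] $\alpha$ and $\beta$ are Lipschitz, $\beta$ is bounded and $\langle x,\alpha(x)\rangle\le C-c|x|^2$;
\item[(ii)] $C^{-1}\le g_k\le C$ and $\Lip(g_k)\le C$ for all $k$;
\item[(iii)] for all $j\le k$, all $x,y$ and all $\psi$ with $\|\psi\|_{BL}\le1$,
\[
|\pi^x_{j,k}(\psi)-\pi^y_{j,k}(\psi)|\le C\rho^{k-j}|x-y|(1+|x|+|y|)^q .
\]
\end{itemize}
\end{itemize}
Under (A3) we take $\lambda$ constant. The constants $C,c>0$ change from line to line. They may depend on $d$, the model and the exponents $r,q$, but not on $l$ or $p$.

Cutting a segment into pieces of length at most $\delta$, we obtain from \eqref{mod} that for all $x,y$ and $\delta\in(0,1]$,
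\begin{equation}\label{slack}
|\alpha(x)-\alpha(y)|\le\lambda(\delta)(|x-y|+\delta),\qquad|\beta(x)-\beta(y)|\le\lambda(\delta)^{1/2}(|x-y|+\delta).
\end{equation}
The coefficients are thus continuous with linear growth. By Skorokhod's theorem \eqref{sde} has a weak solution, and all its moments are finite. Pathwise uniqueness follows from Lemma \ref{paths}(a).

We use the Burkholder--Davis--Gundy (BDG) inequality and Rosenthal's inequality \cite{burk}. The latter states that martingale differences $\xi_i$ satisfy
\[
\E\Big|\sum\xi_i\Big|^r\le C\,\E\Big(\sum\E[|\xi_i|^2|\mathcal F_{i-1}]\Big)^{r/2}+C\sum\E|\xi_i|^r .
\]

\subsection{Technical Results for the Discretization}

In this subsection (A1) holds, $l$ is fixed and $\lambda$ stands for $\lambda(\Delta)$. We have
\[
\Delta\le M^{-10},\qquad \lambda\le\lambda(\Delta^3)\le CM,\qquad M\Delta\le\eps\le\sqrt\Delta,\qquad K\ge M .
\]
For paths started at $x$ and run for an integer time $t\ge1$, the symbol $\K$ denotes any quantity of the form $e^{C\lambda t}(1+|x|)^C$. Put
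\[
[f]_0=\sup_u\frac{|f(u)|}{1+|u|/\sqrt\Delta},\qquad[f]_1=\sup_{u,v}\frac{|f(u)-f(v)|}{|u-v|+\Delta},\qquad\tn{\xi}=\|\xi\|_2+M^{1/r-1/2}\|\xi\|_r .
\]
Each of these changes by at most a factor $2$ between levels $l$ and $l+1$.

\begin{lem}\label{quad}
We have $\E[S_Jf|w]=\E[I_Jf|w]$ and
\[
\|S_Jf\|_r\le C\sqrt\Delta\,[f]_0,\qquad\big\|S_Jf-\E[I_Jf|w]\big\|_r\le C\Delta M^{-1/2}[f]_1 .
\]
\end{lem}

\begin{proof}
For $\theta=i/J$ write $W_{\theta\Delta}=\theta w+\sqrt{\Delta\theta(1-\theta)}z$ with $z$ standard normal. Given $(w,z)$, the next bridge increment has mean $J^{-1}(w-\sqrt{\Delta\theta/(1-\theta)}z)$. Under the density $2u$, the variable $\theta$ in \eqref{strat} is uniform on $\{0,1/J,\dots,1-1/J\}$. This proves the identity.

With $\bar w=w/\sqrt\Delta$, the term \eqref{strat} equals
\[
A=\sqrt\Delta\,\big(f(\sqrt\Delta(a_1\bar w+a_2z))-f(0)\big)(a_3\bar w-a_4z),\qquad
a=\Big(\theta,\ \sqrt{\theta(1-\theta)},\ 2u,\ \frac{2u\sqrt\theta}{\sqrt{1-\theta}}\Big).
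\]
Since $u^2\le1-\theta\le u^2+1/J$, all $a_i$ lie in $[0,2]$. Jensen's inequality now gives the first bound.

Choose a cube uniformly, and let $(a,z,A)$ and $(a',z',A')$ come from two independent points in it. A monotone function of one coordinate with oscillation $H$ has mean absolute difference at most $H/m$ between the two points. This applies to $u$, $\sqrt\theta$ and $\sqrt{1-\theta}$. Moreover
\[
\E\Big[1-\frac u{\sqrt{1-\theta}}\Big]\le\int_0^1\Big(1-\frac u{\sqrt{u^2+1/J}}\Big)du\le J^{-1/2}\le\frac Cm .
\]
Truncating $\Phi^{-1}$ at $\pm m^{1/4}$ and using fourth moments gives $\E|z-z'|\le Cm^{-3/4}$. Hence $\varrho=\min\{1,|a-a'|+|z-z'|\}$ has $\E\varrho\le Cm^{-3/4}$. Also
\[
|A-A'|\le C\Delta[f]_1(1+|\bar w|+|z|+|z'|)^2(\varrho+\sqrt\Delta).
\]
Put $H_w=\Delta[f]_1(1+|\bar w|)^2$. H\"older's inequality and $\varrho^3\le\varrho$ give $\E[|A-A'|^2|w]\le CH_w^2m^{-1/2}$. We also have $\E[|A|^r|w]\le CH_w^r$. With $n=m^{d+1}$ and $r\ge4$, Rosenthal's inequality yields
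\[
\E\big[|S_Jf-\E[S_Jf|w]|^r\,\big|\,w\big]\le CH_w^r\big\{(n\sqrt m)^{-r/2}+n^{1-r}\big\}\le CH_w^r(n\sqrt m)^{-r/2}.
\]
As $n\sqrt m\ge M$, the second bound follows for $r\ge4$, and so for all $r$.
\end{proof}

\begin{lem}\label{rules}
Let $J=2M_{l+1}$, and let $\Gamma$ be one of $\Lambda_M,\Lambda^+,\Lambda^-$ multiplied by a number in $[0,1]$.
\begin{enumerate}
\item[(a)] $\E[\Gamma f]=0$ and $\tn{\Gamma f}\le C\min\{\sqrt\Delta[f]_0,\ \Delta[f]_1\}$.
\item[(b)] $\tn{T_Jf}+\tn{(\Lambda^--\Lambda_M)f}\le C\sqrt\Delta\,\eps\,[f]_1$.
\item[(c)] Given $w$, the vectors $\Lambda^+f$ and $\Lambda^-f$ have the same mean and covariance.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The sum $I_Jf$ is centered, and BDG gives $\|I_Jf\|_r\le C\sqrt\Delta[f]_0$. The same holds for $I_M$. If $\xi$ is independent of $\zeta$, then $\tn{\zeta\sqrt M\xi}\le2\|\xi\|_r$. On the second half-step, condition on $w_1$ and use $[f(w_1+\cdot)]_0\le(1+|w_1|/\sqrt\Delta)[f]_0$. With Lemma \ref{quad}, these facts give the centering and the first bound. The second follows because $\Gamma f=\Gamma(f-f(0))$ and $[f-f(0)]_0\le\sqrt\Delta[f]_1$.

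(b) Note that $\sqrt\Delta\,\eps=\Delta M^{-1/2}$. Lemma \ref{quad} bounds all $T$ terms. For a common bridge, BDG gives
\[
\|(I_J-I_M)f\|_r\le C\sqrt\Delta\,(\sqrt{\Delta/M}+\Delta)[f]_1 .
\]
This bounds the difference of the $\zeta$ terms. It also bounds the difference of the conditional means of $S_J$ and $S_M$, and Lemma \ref{quad} bounds their fluctuations.

(c) Take a bridge through $w_1$ and let $\mathcal G=\sigma(w_1,w_2)$. Splitting $I_J$ at the midpoint gives
\[
I_Jf=(f(w_1)-f(0))w_2+I^{(1)}f+I^{(2)}f(w_1+\cdot),
\]
where $I^{(1)},I^{(2)}$ are the level $l+1$ sums and are independent given $\mathcal G$. Let $\Sigma$ be the covariance of $T^{(1)}f+T^{(2)}f(w_1+\cdot)$ given $\mathcal G$. By construction $(\Lambda^+-T_J)f$ has conditional mean $\E[I_Jf|\mathcal G]$ and conditional covariance $\mathrm{Cov}(I_Jf|\mathcal G)+\Sigma$. By the law of total covariance, both $\Lambda^\pm f$ have, given $w$, mean $\E[I_Jf|w]$ and covariance
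\[
\mathrm{Cov}(I_Jf|w)+\E[\Sigma|w]+\mathrm{Cov}(S_Jf|w).\qedhere
\]
\end{proof}

Write $\xi\prec s$ if $|\E\xi|\le C\lambda\Delta s$ and $\tn\xi\le C\sqrt{\lambda\Delta}\,s$ for every $r$. By \eqref{slack} and $\lambda\Delta\le C$,
\[
[f_x]_0\le C(1+|x|),\qquad[f_x]_1\le C\sqrt\lambda(1+|x|),\qquad[f_x-f_y]_0\le C\sqrt\lambda(|x-y|+\Delta).
\]
Together with Lemma \ref{rules}(a), and \eqref{slack} for the drift, this gives
\begin{equation}\label{stab}
D^\Gamma(x)\prec1+|x|,\qquad D^\Gamma(x)-D^\Gamma(y)\prec|x-y|+\Delta,\qquad\eps\sqrt\Delta\,G_i\prec\eps .
\end{equation}

\begin{lem}\label{gron}
Let $(Z_i,s_i)$ be adapted, and suppose that $Z_{i+1}-Z_i\prec|Z_i|+s_i$ conditionally on the past. Then
\begin{equation}\label{onestep}
\E|Z_{i+1}|^r\le\E|Z_i|^r+C\lambda\Delta(\E|Z_i|^r+\E s_i^r).
\end{equation}
Consequently $\|Z_i\|_r\le e^{C\lambda i\Delta}(\|Z_0\|_r+\max_{i'<i}\|s_{i'}\|_r)$.
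\end{lem}

\begin{proof}
Apply $|z+\xi|^r\le|z|^r+r|z|^{r-2}\langle z,\xi\rangle+C(|z|^{r-2}|\xi|^2+|\xi|^r)$ to the increment $\xi$. Its conditional $r$th moment is at most $C\lambda\Delta(\lambda\Delta M)^{r/2-1}(|Z_i|+s_i)^r$, and $\lambda\Delta M\le C$. Young's inequality gives \eqref{onestep}, which we iterate.
\end{proof}

\begin{lem}\label{paths}
Up to time $t\le\tau$, the seven paths of Algorithm \ref{a1} are bounded by $\K$ in $L^r$. Moreover:
\begin{enumerate}
\item[(a)] $\|X^l(t)-X_t\|_r\le\K\sqrt\Delta$ for any solution $X$ from $x$ whose Brownian motion has the increments $w$;
\item[(b)] $\|X^l(t)-Y^-(t)\|_r+\|X^{l+1}(t)-Y^+(t)\|_r+\|\check Y^\pm(t)-\check Y^0(t)\|_r\le\K\eps$.
\end{enumerate}
For fixed $t$, the bound in (a) tends to zero as $l\to\infty$.
\end{lem}

\begin{proof}
Condition on $(\iota,b)$. The last claim holds because $\lambda(\Delta_l)=o(l)$.

\emph{Moments.} For $X^l$ and $X^{l+1}$ use \eqref{stab} and Lemma \ref{gron}. For a buffered path, $\bar Y=Y+R$ has increments $D^{\Gamma_i}(Y_i)+\eps\sqrt\Delta G_i\prec1+|Y_i|$. Within a group starting at step $i'$, the path $Y$ moves by $D^0$. As $\lambda K\Delta\le C$, Lemma \ref{gron} gives $\E|Y_i|^r\le C(1+\E|\bar Y_{i'}|^r)$. Inserting this in \eqref{onestep} for $\bar Y$ bounds $\|\bar Y_i\|_r$ and $\|Y_i\|_r$ by $\K$.

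The buffer is a sum of at most $K$ martingale differences, each with conditional norm $\tn\cdot\le C\sqrt\lambda\Delta(1+|Y_i|)$. Rosenthal's inequality gives
\begin{equation}\label{buffer}
\E|R_i|^r\le\K\Delta^r(K^{r/2}+KM^{r/2-1})\le\K\eps^r .
\end{equation}

\emph{Part (a).} By \eqref{slack}, BDG and Lemma \ref{rules}(a), both $D^{\Lambda_M}(y)$ and the exact increment from $y$ differ from $\Delta\alpha(y)+\beta(y)w$ by a term $\prec\lambda\sqrt\Delta(1+|y|)$. Apply \eqref{stab} and Lemma \ref{gron}.

\emph{The path $Y^-$.} The increment of $X^l-\bar Y^-$ is
\[
D^{\Lambda_M}(X^l_i)-D^{\Lambda_M}(Y_i^-)+(\Lambda_M-\Lambda^-)f_{Y_i^-}-\eps\sqrt\Delta G_i .
\]
By Lemma \ref{rules}(b), Lemma \ref{gron} applies with $s_i=|R_i^-|+\eps(1+|Y_i^-|)$. Now use \eqref{buffer} and the fact that $\bar Y=Y$ at integer times.

\emph{The path $Y^+$.} Let $D^*(y)$ be the increment of two level $l+1$ steps from $y$. We claim that
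\begin{equation}\label{twostep}
D^*(y)-D^{\Lambda^+}(y)\prec\lambda\eps(1+|y|).
\end{equation}
Let $y'$ be the position after the first half-step and $y''=y+\beta(y)w_1$. Put
\[
\eta=|y'-y''|+\sqrt{\lambda\Delta}\,(|y'-y|+\Delta)+\Delta .
\]
Lemma \ref{rules}(a) gives $\|\eta\|_r\le C\sqrt{\lambda M}\Delta(1+|y|)$. For all $u$,
\[
|y'+\beta(y')u-y''-\beta(y)u|+\Delta\le\eta\,(1+|u|/\sqrt\Delta).
\]
Hence $e=f_{y'}-f_y(w_1+\cdot)$ has $[e]_0\le\sqrt\lambda\,\eta$. The non-drift part of \eqref{twostep} equals $e(0)w_2+\Lambda^{(2)}e-T_Jf_y$, which is centered. Its first two terms have $L^r$ norm at most $C\lambda M\Delta^{3/2}(1+|y|)$, and Lemma \ref{rules}(b) bounds the third.

In the drift part, replace $y'+\beta(y')V_2$ by $y+\beta(y)(w_1+V_2)$. The change has $L^r$ norm at most $C\lambda\Delta\|\eta\|_r$. What remains has $L^r$ norm at most $C\lambda\Delta^{3/2}(1+|y|)$. It is centered, since the law of $V$ is the equal mixture of the laws of $V_1$ and $w_1+V_2$. As $M\Delta\le\eps$, this proves \eqref{twostep}. Apply Lemma \ref{gron} to $X^{l+1}_{2i}-\bar Y_i^+$ with $s_i=|R_i^+|+\lambda\eps(1+|X_{2i}^{l+1}|)$.

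\emph{The paths $\check Y$.} These agree until the group of $\iota$ ends. At that point $\check Y^\pm-\check Y^0=b\xi^\pm+\sigma G$, whose $L^r$ norm is at most $\K(\sqrt M\Delta+\sigma)\le\K\eps$. Afterwards they use identical rules and noise. Apply Lemma \ref{gron} to the difference of their $\bar Y$ processes with $s_i=|\check R_i^\pm|+|\check R_i^0|+\Delta$.
\end{proof}

\begin{lem}\label{lattice}
We have $\|X^l(t)-\widetilde X(t)\|_r\le\K\eps$. The transition matrix of $\widetilde X$ can be computed, and applied for one unit of time, in $C\Delta^{-30d}$ operations.
\end{lem}

\begin{proof}
Up to a prefactor of size at most $C\sqrt M$, each of the $\mathcal O(M)$ terms of $D^{\Lambda_M}(y)$ has the form $\phi(y+\beta(y)v)v'$. Here $\phi\in\{\alpha,\beta\}$ and $\|v\|_r+\|v'\|_r\le C$. For real $a$ we have $|\lfloor a\rceil-a|\le\Delta^3(1+a^4)$. The variances of the increments of $B$ sum to at most $M$. Hence rounding changes $v$ and $v'$ by at most $CM^2\Delta^3$ in $L^r$. By \eqref{slack} with $\delta=\Delta^3$,
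\[
\|D^{\Lambda_M}(y)-\widetilde D(y)\|_r\le CM^{9/2}\Delta^3(1+|y|)\le C\Delta^2(1+|y|).
\]
Thus, before the final rounding, $Z=X^l-\widetilde X$ satisfies \eqref{onestep} with $s_i=\Delta(1+|X_i^l|)$.

The final rounding is the projection onto $[-\Delta^{-1},\Delta^{-1}]^d$. It increases the distance to $X^l_{i+1}$ by at most $\Delta^2|X_{i+1}^l|^3$. Since $(a+\Delta a')^r\le(1+C\Delta)a^r+C\Delta a'^r$ for $a,a'\ge0$, inequality \eqref{onestep} persists once $\Delta|X^l_{i+1}|^3$ is added to $s_i$. Also $|Z_0|\le C\Delta^3(1+|x|)^4$. Iteration gives the first claim.

The state $y$ and the rounded $w$ each take $\mathcal O(\Delta^{-4d})$ values. Fix them and $\zeta$, and add the summands of $\widetilde D(y)$ one at a time. The partial sum and the current value of the rounded walk $B$ form a Markov chain. By linear growth the partial sum is $\mathcal O(\Delta^{-4})$, so it takes $\mathcal O(\Delta^{-7d})$ values. The walk takes $\mathcal O(\Delta^{-5d})$ values.

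Each summand reads new independent inputs with $\mathcal O(M\Delta^{-4d-3})$ possible values, whose probabilities are explicit in terms of interval lengths and $\Phi$. Forward recursion over the $\mathcal O(M)$ summands therefore gives the matrix in $\mathcal O(\Delta^{-24d-4})$ operations. Applying it $1/\Delta$ times costs $\mathcal O(\Delta^{-8d-1})$.
\end{proof}

For a test function $\psi$ and $k=j+t$, define $F(z_1,\dots,z_t)=\psi(z_t)\prod_{i=1}^tg_{j+i}(z_i)$. Then $\mathsf a_k(Z)(\psi)=F(Z)$.

\begin{lem}\label{diff}
We have $\E[\Xi_{l+1,k}(\psi)]=\E F(X^{l+1})-\E F(X^l)$ and
\[
\|\omega^\pm\|_r\le\tau\K M^{-1/2},\qquad\|\Xi_{l+1,k}(\psi)\|_2\le\tau\K\eps\|F\|_{(q)} .
\]
\end{lem}

\begin{proof}
Since $\|\xi^\pm\|_r\le\K\sqrt M\Delta$, we have $\|\omega^\pm\|_r\le\tau\K\Delta^{1/2}M^{9/2}\le\tau\K M^{-1/2}$. Lemma \ref{paths} and H\"older's inequality give the second bound.

Let $Y^{[i]}$ be the buffered path that uses $\Lambda^+$ before step $i$ and $\Lambda^-$ from step $i$ on. Then
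\[
\E F(Y^+)-\E F(Y^-)=\sum_{i<t/\Delta}\E[F(Y^{[i+1]})-F(Y^{[i]})].
\]
Fix $\iota=i<t/\Delta$. Condition on $(w,V)$ at step $i$ and on all variables of the other steps, except the Gaussian vectors that make up $G$. There is then a continuous function $\Theta$ of polynomial growth such that
\begin{gather*}
F(Y^{[i+1]})=\Theta(\xi^++\sigma G),\qquad F(Y^{[i]})=\Theta(\xi^-+\sigma G),\\
F(\check Y^\pm)=\Theta(b\xi^\pm+\sigma G),\qquad F(\check Y^0)=\Theta(0).
\end{gather*}
This holds because $\xi^\pm$ and $G$ affect the path only when the buffer is emptied.

The function $\Psi(z)=\E_G\Theta(z+\sigma G)$ is smooth. The remainder of its second order Taylor expansion at $0$, evaluated at $\xi$, is
\[
\frac16\E_b\big[\nabla^3\Psi(b\xi)[\xi,\xi,\xi]\big]=\frac1{6\sigma^3}\E_{b,G}\Big[\big(\Theta(b\xi+\sigma G)-\Theta(0)\big)\big(\langle G,\xi\rangle^3-3|\xi|^2\langle G,\xi\rangle\big)\Big].
\]
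The equality follows by differentiating the Gaussian density. By Lemma \ref{rules}(c), the Taylor polynomials at $\xi^+$ and $\xi^-$ have equal conditional means. Hence, given $\iota=i$, the $\omega$ terms of $\Xi_{l+1,k}(\psi)$ have mean $(\tau/\Delta)\E[F(Y^{[i+1]})-F(Y^{[i]})]$. They vanish if $\iota\ge t/\Delta$. Averaging over $\iota$ proves the identity.
\end{proof}

\subsection{Technical Results for the Particle Filter}

\begin{lem}\label{epoch}
Assume (A1), and that either $t=k-j$ is fixed or $\lambda$ is constant. If the input of Algorithm \ref{a2} is supported in $\{|x|\le p+1\}$ and $t\le\tau$, then
\[
\|\widehat\mu_k(\psi)-\mu Q_{j,k}\psi\|_2\le2^{-(1/2+\kappa)p+o(p)}\,|\mu|\,\|F\|_{(q)} .
\]
The term $o(p)$ does not depend on $j$, $\mu$ or $F$. For constant $\lambda$ it does not depend on $t$.
\end{lem}

\begin{proof}
For fixed $t$ we have $\K\le p^C2^{o(l)}$. For constant $\lambda$ we have $\K\le p^Ce^{C\tau}$. In both cases $\tau\K\le2^{o(p)}$ at all levels $l\le\oL\le p$. Since $\eps_{l+1}\le\eps_l/\sqrt2$, summing Lemma \ref{diff} over levels and using Lemma \ref{paths}(a) gives
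\begin{equation}\label{bias}
|\E F(X^l)-Q_{j,k}\psi(x)|\le2^{o(p)}\eps_l\|F\|_{(q)},\qquad l\le\oL .
\end{equation}
The mean of $\widehat\mu_k(\psi)$ telescopes to the integral of $\E F(X^{\oL})$ against $\mu$. We have $4c_{\oL}>2^{(1-\kappa)p}$ and $\oL\ge p/3-1$. Therefore
\[
\eps_{\oL}^2=c_{\oL}^{-1}M_{\oL}^{-1/(2d+3)}\le C2^{-(1-\kappa)p-20\kappa p},
\]
which controls the bias. By independence and Lemmata \ref{lattice} and \ref{diff}, the variance is at most $2^{o(p)}|\mu|^2\|F\|_{(q)}^2$ times
\[
\sum_{l=\uL}^{\oL}\frac{\eps_l^2}{N_l}\le p(p+1)2^{-p}M_{\uL}^{-1/(2d+3)}\le Cp^22^{-(1+2\kappa)p}.\qedhere
\]
\end{proof}

Write $z_{j,k}=h_{j,k}(x_0)$, and let $X^x$ be the solution started at $x$.

\begin{lem}\label{stable}
Under (i) and (ii) of (A3), there are $c,C$, independent of $r$, with
\begin{equation}\label{mom}
\|X_t^x\|_r\le e^{-ct}|x|+C\sqrt r .
\end{equation}
Each moment of $\pi^{x_0}_{j,k}$ is bounded uniformly in $j\le k$. If (iii) also holds, there is a $q'$ such that for $j\le i\le k$ and $\|\psi\|_{BL}\le1$,
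\begin{equation}\label{conseq}
\|Q_{j,k}\psi\|_{(q')}\le Cz_{j,k},\qquad z_{j,i}z_{i,k}\le Cz_{j,k},\qquad|\pi_k(\psi)-\pi^{x_0}_{j,k}(\psi)|\le C\rho^{k-j}.
\end{equation}
\end{lem}

\begin{proof}
By It\^o's formula and Jensen's inequality, $y(t)=\|X_t^x\|_r^2$ satisfies $y'\le-2cy+Cr$. This gives \eqref{mom}. Hence $P(|\cdot|^r)(x)\le e^{-cr/2}|x|^r+C_r$. A Bayes update multiplies a moment by at most $\sup g_k/\inf g_k$. Taking $r$ large makes the resulting recursion a contraction, which bounds the moments.

We have $h_{j,k}(x)=\prod_{i=j}^{k-1}\pi^x_{j,i}(Pg_{i+1})$. The functions $Pg_i$ are uniformly Lipschitz and uniformly bounded above and below. With $A=|x-y|(1+|x|+|y|)^q$, condition (iii) gives
\[
|\log h_{j,k}(x)-\log h_{j,k}(y)|\le C\sum_{i\ge0}\min\{1,\rho^iA\}\le C\log(1+A).
\]
Taking $y=x_0$ shows that
\begin{equation}\label{hpoly}
C^{-1}(1+|x|)^{-C}\le h_{j,k}(x)/z_{j,k}\le C(1+|x|)^C .
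\end{equation}
Letting $y\to x$ shows that the local Lipschitz constant of $\log h_{j,k}$ is at most $C(1+|x|)^q$. As $Q_{j,k}\psi(x)=h_{j,k}(x)\pi^x_{j,k}(\psi)$, the first bound in \eqref{conseq} follows. The other two follow from \eqref{hpoly}, (iii), the moment bounds and the identities
\[
z_{j,k}=z_{j,i}\,\pi^{x_0}_{j,i}(h_{i,k}),\qquad\pi_k(\psi)=\frac{\int h_{j,k}(x)\pi^x_{j,k}(\psi)\,\pi_j(dx)}{\pi_j(h_{j,k})}.\qedhere
\]
\end{proof}

\begin{lem}\label{filter}
Assume (A1-2). Each update of Algorithm \ref{a3} has expected cost $\mathcal O(2^p)$, uniformly in time. For any $(k,\varphi)\in\mathbb N\times\Lip_*$ there is a $C$ such that for all $p$,
\[
\E\big[(\widehat\pi^p_k(\varphi)-\pi_k(\varphi))^2\big]\le C2^{-(1+\kappa)p}.
\]
Under (A3), for bounded Lipschitz $\varphi$, the constant is independent of $k$.
\end{lem}

\begin{proof}
At most two runs are active. By Lemma \ref{lattice} the finite chain costs $\mathcal O(2^p)$. The sampled paths have expected cost $C\sum_lN_lc_l\le C2^p$. There are $\mathcal O(2^p)$ atoms, so resampling by the alias method has the same order of cost.

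As $|\widehat\pi^p_k(\varphi)|\le p$, it suffices to bound the error for large $p$. Let $z>0$ and $|a/z|\le p$. Treating $\widehat\mu_k(1)\ge z/2$ and $\widehat\mu_k(1)<z/2$ separately gives
\begin{equation}\label{ratio}
|\widehat\pi^p_k(\varphi)-a/z|\le\frac{4p}z\big(|\widehat\mu_k(\varphi)-a|+|\widehat\mu_k(1)-z|\big).
\end{equation}
A fixed $k$ lies in the first epoch once $p$ is large. Lemma \ref{epoch} and \eqref{ratio} then prove the fixed-time bound.

Now assume (A3). All bounds below are uniform in time. Let the run used at time $k$ start at $j_0$, and let its epochs start at $j_0<\dots<j_n<k$, where $n<2\tau$. Put $j_{n+1}=k$. Let $\mu_s$ be the input at time $j_s$ for $s\le n$, and put $\mu_{n+1}=\widehat\mu_k$. Write $z_s=z_{j_s,j_{s+1}}$. By (ii), $z_s\ge e^{-C\tau}=2^{-o(p)}$.

\emph{Step 1: growth of the absolute weight.} Consider epoch $s$ and a starting point with $|x|\le p+1$. Take $\psi=1$, so that $F$ and its Lipschitz constant are at most $e^{C\tau}$. We use three facts.
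\begin{itemize}
\item By \eqref{bias} and Lemmata \ref{paths} and \ref{lattice}, each atom from $\widetilde X$, $X^l$ or $Y^\pm$ has expected weight at most $h_{j_s,j_{s+1}}(x)+2^{o(p)}\eps_{\uL}$.
\item By Lemma \ref{diff}, the atoms carrying $\omega^\pm$ have expected absolute weight at most $2^{o(p)}M_{\uL}^{-1/2}$.
\item Each $|\Xi^i_{l,j_{s+1}}|$ has $L^2$ norm at most $2^{o(p)}$, and $N_l\ge2^{\kappa p}/p$. Their average over $i$ thus has standard deviation at most $2^{-\kappa p/2+o(p)}$.
\end{itemize}
The three error terms decay exponentially in $p$, so they are smaller than $z_s$ for large $p$. By \eqref{hpoly}, $h_{j_s,j_{s+1}}(x)\le p^Cz_s$. There are at most $p+1$ levels, and multiplication by $\chi$ only reduces absolute weights. Hence $\E[|\mu_{s+1}|^2|\mu_s]^{1/2}\le p^Cz_s|\mu_s|$, and so
\begin{equation}\label{mass}
\big\||\mu_s|\big\|_2\le p^{Cs}z_0\cdots z_{s-1}.
\end{equation}

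\emph{Step 2: the error of one epoch.} For $\psi\in\{\varphi,1\}$ put $\psi_s=Q_{j_s,k}\psi$. Then
\[
\widehat\mu_k(\psi)-Q_{j_0,k}\psi(x_0)=\sum_{s=0}^ne_s,\qquad e_s=\mu_{s+1}(\psi_{s+1})-\mu_sQ_{j_s,j_{s+1}}\psi_{s+1}.
\]
Conditionally on $\mu_s$, apply Lemma \ref{epoch} to $\chi\psi_{s+1}$ if $s<n$, and to $\psi$ if $s=n$. By \eqref{conseq} and (ii), the corresponding $F$ has $\|F\|_{(q'+1)}\le e^{C\tau}z_{j_{s+1},k}$.

For $s<n$ we must also bound $\mu_sQ_{j_s,j_{s+1}}((1-\chi)\psi_{s+1})$. For $|x|\le p+1$ and large $p$, \eqref{mom} with $r=p$ gives $\mathbb P(|X^x_\tau|>p)\le(C/\sqrt p)^p\le2^{-4p}$. By Cauchy--Schwarz this term is at most $e^{C\tau}2^{-2p}|\mu_s|z_{j_{s+1},k}$. Using $z_s\ge2^{-o(p)}$, we conclude that
\[
\|e_s\|_2\le2^{-(1/2+\kappa)p+o(p)}\,\big\||\mu_s|\big\|_2\;z_s\,z_{j_{s+1},k}.
\]

\emph{Step 3: summation.} By \eqref{conseq}, $z_0\cdots z_s\,z_{j_{s+1},k}\le C^{s+1}z_{j_0,k}$. Also $(Cp^C)^{2\tau}=2^{o(p)}$. With \eqref{mass} this yields
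\[
\|\widehat\mu_k(\psi)-Q_{j_0,k}\psi(x_0)\|_2\le2^{-(1/2+\kappa)p+o(p)}\,z_{j_0,k}.
\]
By \eqref{ratio}, $\widehat\pi_k^p(\varphi)$ is within $2^{-(1/2+\kappa)p+o(p)}$ of $\pi^{x_0}_{j_0,k}(\varphi)$ in $L^2$. If $j_0=0$ the latter is $\pi_k(\varphi)$. Otherwise $k-j_0>\tau^2\ge p^{4/3}$, and by \eqref{conseq} the two differ by at most $C\rho^{p^{4/3}}\le C2^{-p}$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

We hide small bumps in the drift and let the equation amplify them. Lower bounds built on this idea, for other coefficient classes, appear in \cite{my}.

\emph{The family.} Choose $c>0$ and $\delta_j\downarrow0$ such that $a_j=c\log(1/\delta_j)\le\lambda(\delta_j)$ and $\delta_j(1+a_j)\le8^{-j}$. Put $n_j=\lceil\delta_j^{-3}\rceil$. Let $\chi_j$ be the trapezoid that vanishes outside $(2^{-j},2^{1-j})$ and equals $1$ on its middle third. Let $b_{j,0}=0$. For $1\le i\le n_j$, let $b_{j,i}(s)$ be the distance from $s$ to the complement of $(1+(i-1)/n_j,\,1+i/n_j)$.

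Call the first three coordinates $(s,y,z)$ and keep the others at zero. For $\mathbf i\in\mathsf I=\prod_{j\ge1}\{0,\dots,n_j\}$ consider
\[
ds=dt,\qquad dy=(\min\{s,1-s\})_+dW^1,\qquad
dz=\frac16\sum_j\chi_j(y)\Big[a_j\min\{z_+,\delta_j,(s-1)_+\}+b_{j,\mathbf i_j}(s)\Big]dt .
\]
The $j$th bracket is at most $8^{-j}$, and $\Lip(\chi_j)=3\cdot2^j$. The monotonicity properties of $\lambda$ give $a_j\min\{\delta,\delta_j\}\le\delta\lambda(\delta)$. So each summand changes by at most $3\delta\lambda(\delta)$ between points at distance at most $\delta$. At most two summands are non-zero at those points, and hence the coefficients lie in $\mathcal C(\lambda)$.

The solution is unique. Indeed $z=0$ up to time $1$, and afterwards $y$ is frozen at a non-degenerate Gaussian value while $z$ solves a Lipschitz ordinary equation.

Fix an integer $k\ge2+36/c$. If $y_1\in(2^{-j},2^{1-j})$ and $\mathbf i_j=0$, then $z_k=0$. If $\chi_j(y_1)=1$ and $\mathbf i_j\ge1$, then $z_2\ge1/(24n_j^2)$. For $j\ge3$ it follows that
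\[
z_k\ge\min\big\{\delta_j,\ e^{a_j(k-2)/6}/(24n_j^2)\big\}\ge\min\{\delta_j,1/96\}=\delta_j .
\]
So changing $\mathbf i_j$ from $0$ to another value raises $\pi_k(\varphi)$ by at least $c'2^{-j}\delta_j$, with $c'>0$ fixed.

\emph{The contradiction.} Suppose that a method has the three properties on all of $\mathsf I$. Let $\mathsf I_R$ be the set on which its second moment and expected cost are both at most $R\in\mathbb N$. If $\mathbf i^{(n)}\to\mathbf i$ in the product topology, the coefficients at any given point eventually agree. For almost every random seed, the finite run under $\mathbf i$ therefore coincides with the run under $\mathbf i^{(n)}$ for large $n$. By Fatou's lemma $\mathsf I_R$ is closed. By Baire's theorem some $\mathsf I_R$ contains a cylinder.

Take $j$ beyond the coordinates fixed by this cylinder, and $\mathbf i$ in the cylinder with $\mathbf i_j=0$. The $n_j$ other values of $\mathbf i_j$ alter the drift on disjoint sets. Under $\mathbf i$, one of these sets is queried with probability at most $R/n_j$. Off that event the two outputs agree. By unbiasedness and Cauchy--Schwarz,
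\[
c'2^{-j}\delta_j\le2R\,n_j^{-1/2}\le2R\,8^{-j/2}\delta_j .
\]
This is false for large $j$.\qed

\subsection{Proof of Proposition \ref{examples}}

\emph{Case (a).} We combine two norms in the manner of \cite{hm}. Put $H_k\psi=P(g_k\psi)/\pi_{k-1}(Pg_k)$ and $H_{j,k}=H_{j+1}\cdots H_k$. Then $\pi_{k-1}H_k=\pi_k$ and $C_1^{-1}P\le H_k\le C_1P$. By the moment bounds of Lemma \ref{stable}, the densities of $\pi_k$, $k\ge1$, are uniformly bounded above and below on each ball.

Let $\mathcal V=1+|x|^r$ and $|\psi|_{\mathcal V}=\sup|\psi|/\mathcal V$. By \eqref{mom} we can choose $r$, and then a ball $B$, so that $C_1P(\mathcal V1_{B^c})\le\mathcal V/2$. Hence
\begin{equation}\label{ly}
|H_k\psi|_{\mathcal V}\le\tfrac12|\psi|_{\mathcal V}+C_2\pi_k(|\psi|).
\end{equation}
Let $\pi_k(\psi)=0$, $a=\pi_k(|\psi|)$ and $v=|\psi|_{\mathcal V}$. Put $a'=\pi_{k-1}(|H_k\psi|)\le a$ and $v'=|H_k\psi|_{\mathcal V}$. If $v>4C_2a$, then $v'\le3v/4$.

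Otherwise the moment bounds give a fixed ball $B'$ with $\pi_k(\psi_\pm1_{B'})\ge a/4$ and $\pi_{k-1}(B')\ge1/2$. Both $H_k\psi_+$ and $H_k\psi_-$ then exceed $ca$ on $B'$, so $a'\le(1-c)a$. In either case $a+cv/(2C_2)$ contracts by a fixed factor $\rho<1$. Thus
\[
|H_{j,k}\psi|\le C\rho^{k-j}\|\psi\|_\infty\mathcal V .
\]

By \eqref{ly} and $\pi_j(H_{j,k}1)=1$ we have $H_{j,k}1\le C\mathcal V$. The argument just used for $\psi_+$ bounds $H_{j,k}1$ from below on each ball. By \eqref{mom}, the process from $x$ lies in a fixed ball with probability at least $1/2$ after $\lceil C\log(2+|x|)\rceil$ steps. Since $H_i\ge C_1^{-1}P$, it follows that $H_{j,k}1(x)\ge c(1+|x|)^{-C}$.

Finally, $\pi^x_{j,k}(\psi)=H_{j,k}\psi(x)/H_{j,k}1(x)$. For $j<k$, apply the integral hypothesis to the factor $H_{j+1}$ in the numerator and in the denominator. This gives (iii). The case $j=k$ is immediate.

\emph{Case (b).} With common noise, It\^o's formula gives $\|X_1^x-X_1^y\|_2\le e^{-c}|x-y|$. Let $\phi(x)$ be the time-one flow of $\dot x=\alpha(x)$. The proof of \eqref{mom}, applied to the difference between $X^x$ and this flow, gives $\|X_1^x-\phi(x)\|_r\le C\sqrt r$ uniformly in $x$.

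Let $v$ and $\psi$ be bounded and Lipschitz, with $\Lip(v)\le\eta\le1$. Put $\varrho=e^{v(X_1^x)}/P(e^v)(x)$ and $u=P(e^v\psi)/P(e^v)$. The last moment bound gives
\[
\|\varrho\|_4\le1+C\eta,\qquad\|\psi(X_1^x)-u(x)\|_4\le C\Lip(\psi).
\]
With $\gamma=v(X_1^y)-v(X_1^x)$ we have, up to $\mathcal O(|x-y|^2)$ as $y\to x$,
\begin{align*}
\log P(e^v)(y)-\log P(e^v)(x)&=\E[\varrho\gamma],\\
u(y)-u(x)&=\E[\varrho(\psi(X_1^y)-\psi(X_1^x))]+\E[\varrho\gamma(\psi(X_1^x)-u(x))].
\end{align*}
By H\"older's inequality, $\Lip(\log P(e^v))\le\rho\eta$ and $\Lip(u)\le\rho\Lip(\psi)$, where $\rho=e^{-c}(1+C\eta)$.

Fix $\eta$ with $\rho<1$, and suppose that $\Lip(\log g_k)\le(1-\rho)\eta$ for all $k$. Backward induction on $j$, with $v=\log(g_{j+1}h_{j+1,k})$, shows that $x\mapsto\pi^x_{j,k}(\psi)$ has Lipschitz constant at most $\rho^{k-j}\Lip(\psi)$. This is (iii) with $q=0$.\qed

\end{document}
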